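# Exchanging constraints in random duality theory

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare equality and inequality constraints in the *random optimization problems* of fully lifted random duality theory (fl RDT) [1]. Under convexity, a random inequality costs exactly half of a random equality. We show that for every objective, every compact set and every dimension it costs *at most* half. We identify the cases of equality, and prove that this exchange law is the only restriction on the phase diagram beyond the dimension bound. Our main theorem extends the law to an arbitrary convex cone $\mathcal Y$ of multipliers. The optimal value is stochastically smaller than that of the same problem with $V$ equalities, where $V$ is distributed according to the intrinsic volumes of $\mathcal Y$. The proof interpolates along a matrix Brownian motion. As a consequence, if non-lifted RDT gives the exact feasibility threshold of a set for equalities, then it is exact on that set for all convex conic constraints and for both Hopfield forms.

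**Index Terms: Random optimization/feasibility problems; Random duality theory; Conic intrinsic volumes.**

## 1 Introduction

Let $\mathcal X\subset\mathbb R^n$ be compact and let $f$ be lower semicontinuous on $\mathcal X$. We consider

$$
\xi(m_1,m_2)=\min_{x\in\mathcal X} f(x)\qquad\text{subject to}\qquad Ax=0,\quad Bx\le 0. \tag{1}
$$

The matrices $A\in\mathbb R^{m_1\times n}$ and $B\in\mathbb R^{m_2\times n}$ have independent standard normal entries, and an infeasible program has value $+\infty$. Problem (1) is the case $\mathcal Y=\mathbb R^{m_1}\times\mathbb R_+^{m_2}$ of

$$
\xi(\mathcal Y)=\min_{x\in\mathcal X}\sup_{y\in\mathcal Y}\big(f(x)+y^TGx\big)=\min\{f(x):x\in\mathcal X,\ Gx\in\mathcal Y^\circ\}. \tag{2}
$$

Here $G\in\mathbb R^{m\times n}$ is standard normal and $\mathcal Y\subseteq\mathbb R^m$ is a closed convex cone with polar $\mathcal Y^\circ$. In [1], Stojnic evaluates (1) through a hierarchy of lifted duals, separately for each pair $(m_1,m_2)$. We ask how the values for different pairs are related. *When nothing is convex, how many inequalities is one equality worth?*

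On a subspace the answer is two, by the theorem of Wendel and Cover [2, 3]. For convex problems it is again two, by non-lifted RDT [4, 5] or by the conic kinematic formula [6]. More generally, a cone $\mathcal Y$ then acts like $\delta(\mathcal Y)$ equalities, where $\delta(\mathcal Y)$ is its statistical dimension.

Without convexity, Gordon's inequality [7] still bounds $\xi(\mathcal Y)$ from below in terms of $\delta(\mathcal Y)$. That bound can be loose [8], and its lifted refinements treat equalities and inequalities differently. Recent rigorous formulas for nonconvex models, such as [9, 10], concern particular configuration spaces in the large $n$ limit. Bounds for Euclidean collision integrals of nonconvex bodies appear in [11]. To our knowledge, none of this work compares two constraint systems over a general set.

Write $\zeta\preceq\zeta'$ if $\mathbb P(\zeta\le c)\ge\mathbb P(\zeta'\le c)$ for all real $c$. Our main result, Theorem 5, is that for all $f$, $\mathcal X$, $\mathcal Y$, $m$ and $n$,

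$$
\xi(\mathcal Y)\preceq\xi(V,0),\qquad \mathbb P(V=k)=v_k(\mathcal Y), \tag{3}
$$

where the $v_k$ are the conic intrinsic volumes. Since $\mathbb EV=\delta(\mathcal Y)$, equalities are the most expensive convex constraints of a given statistical dimension. The bound has no error term, and it bounds $\xi$ from the side opposite to Gordon's.

Section 2 treats (1). There the inequality is elementary: it is an averaged form of the reverse Sauer inequality [12]. We add its exact remainder, its equality cases and a converse. Section 3 proves (3), which needs a different method. We use the classical identification of the Laplacian on $GL_d/O(d)$ with the Casimir operator, and the convergence of matrix Brownian motion to a flag [13, 14]. Stochastic degeneration of a set to a flat one also appears, in a different form, in [15]. The key step here is that convexity of the constraint alone fixes the sign of the interpolation derivative. Section 4 gives applications. No proof uses the stationarization assumptions of [1].

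Throughout, $N_l$ is Binomial$(l,1/2)$, and $U,U_1,U_2$ are independent Haar orthogonal matrices. Random indices such as $N_l$ and $V$ are independent of all matrices.

## 2 Random linearly constrained programs

The event $\xi\le c$ means feasibility over the compact set $\mathcal X_c=\{x\in\mathcal X:f(x)\le c\}$. It therefore suffices to study feasibility. Let $\mathcal S(m_1,m_2)$ be the feasible set of (1), and let $P(m_1,m_2)$ be the probability that it is nonempty.

Reveal the rows of $A$ one at a time. The *equality capacity* $D(\mathcal X)$ is the first $k$ for which $\mathcal S(k,0)$ is empty. Thus $\mathbb P(D(\mathcal X)>k)=P(k,0)$. The unit sphere of a $d$-dimensional subspace has $D=d$.

### 2.1 Exchanging one constraint

Say that a vector $b$ *splits* a set $\mathcal S$ if $b^Tx$ takes both signs on $\mathcal S$ but never vanishes there. For all $\mathcal S$ and $b$,

$$
\mathbf 1_{\{\exists x\in\mathcal S:\,b^Tx\le0\}}+\mathbf 1_{\{\exists x\in\mathcal S:\,b^Tx\ge0\}}
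=\mathbf 1_{\{\mathcal S\ne\emptyset\}}+\mathbf 1_{\{\exists x\in\mathcal S:\,b^Tx=0\}}+\mathbf 1_{\{b\text{ splits }\mathcal S\}}. \tag{4}
$$

Let $\Delta(m_1,m_2)$ be the probability that a fresh Gaussian row $b$ splits $\mathcal S(m_1,m_2)$. Since $b$ and $-b$ have the same law, (4) gives

$$
P(m_1,m_2+1)=\tfrac12\big(P(m_1,m_2)+P(m_1+1,m_2)+\Delta(m_1,m_2)\big). \tag{5}
$$

**Theorem 1.** *For all $m_1,m_2,l\ge0$,*

$$
P(m_1,m_2+l)=\mathbb E\,P(m_1+N_l,m_2)+\frac12\sum_{i=0}^{l-1}\mathbb E\,\Delta(m_1+N_i,\,m_2+l-1-i). \tag{6}
$$

*In particular, $\xi(m_1,m_2)\preceq\xi(m_1+N_{m_2},0)$. If $\mathcal X$ is nonempty and $0\notin\mathcal X$, then the remainder in (6) vanishes for all $m_1,m_2,l$ if and only if $\mathcal C=\mathbb R_+\mathcal X$ is convex and is not a subspace.*

*Proof.* Iterating (5) gives (6). Applying (6) to each $\mathcal X_c$ gives the stochastic order. It remains to decide when $\Delta\equiv0$.

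Suppose that the closed cone $\mathcal C$ is not convex. Then there are linearly independent $x,x'\in\mathcal C$ with $x+x'\notin\mathcal C$. Use coordinates $s_1,\dots,s_n$ in a basis that starts with $x,x'$. Let $B_0$ encode the $2n-2$ inequalities

$$
s_1,s_2\ge-\eta(s_1+s_2),\qquad |s_i|\le\eta(s_1+s_2)\quad(i\ge3),
$$

and let $b_0$ be the functional $s_1-s_2$. Both $x$ and $x'$ satisfy these inequalities strictly, and $b_0$ has opposite signs on them. For small $\eta>0$, the nonzero solutions with $s_1=s_2$ make a small angle with $x+x'$, so they miss $\mathcal X$. Hence $b_0$ splits $\mathcal X\cap\{B_0x\le0\}$. By compactness this persists near $(B_0,b_0)$, so $\Delta(0,2n-2)>0$.

If $\mathcal C$ is a subspace of dimension $d$, then $\Delta(d-1,0)=1$.

Finally, let $\mathcal C$ be convex with lineality space $\mathcal N=\mathcal C\cap(-\mathcal C)\ne\mathcal C$. Let $G$ be $A$ stacked on $B$. The convex cone $\mathcal C'=\mathcal C\cap\{Ax=0,\ Bx\le0\}$ can be split, after removal of the origin, only if it is a line. Such a line lies in $\mathcal N\cap\ker G$. Almost surely $G$ has full rank on $\mathcal N$, so it then maps $\mathcal N$ onto $\mathbb R^{m_1+m_2}$. Given $c\in\mathcal C\setminus\mathcal N$, choose $\nu\in\mathcal N$ with $G(c+\nu)=0$. Then $c+\nu\in\mathcal C'\setminus\mathcal N$, a contradiction. $\square$

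### 2.2 All attainable phase diagrams

For nonempty compact sets $\mathcal X_n\subseteq\mathbb S^{n-1}$, define

$$
\begin{aligned}
\alpha_{eq}&=\sup\{\alpha:P(\lfloor\alpha n\rfloor,0)\to1\},\\
\gamma(\alpha_1)&=\alpha_1+\tfrac12\sup\{\alpha_2:P(\lfloor\alpha_1n\rfloor,\lfloor\alpha_2n\rfloor)\to1\},\qquad 0\le\alpha_1<\alpha_{eq}.
\end{aligned}\tag{7}
$$

An exchange rate of exactly two makes $\gamma$ constant. We use Wendel's theorem [2]: for $m\ge1$, a system of $m$ homogeneous Gaussian inequalities in $\mathbb R^d$, weak or strict, has a nonzero solution with probability

$$
\omega(d,m)=\mathbb P(N_{m-1}<d). \tag{8}
$$

**Theorem 2.** *The function $\gamma$ is nonincreasing and takes values in $[\alpha_{eq},1]$. Conversely, let $0<a\le1$ and let $\gamma_0:[0,a)\to[a,1]$ be nonincreasing. Then some sequence $\mathcal X_n$ has $\alpha_{eq}=a$ and $\gamma=\gamma_0$ at every continuity point of $\gamma_0$.*

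*Proof.* Suppose $(\alpha_1,\alpha_2)$ is feasible with probability tending to one. By (6) and the law of large numbers, so is $(\alpha_1',\alpha_2+\tau)$ whenever $0\le\tau<2(\alpha_1-\alpha_1')$. Thus $\gamma$ is nonincreasing. Since $\gamma(\alpha_1)\ge\alpha_1$, this gives $\gamma\ge\alpha_{eq}$. Applying (8) to the whole sphere gives $\gamma\le1$.

For the converse, put $d_k=\lceil\gamma_0(k/n)n\rceil$ for $0\le k<an$, so that $k+1\le d_k\le n$. The $k$th piece of $\mathcal X_n$ will be the union of the unit spheres of finitely many $(k+1)$-dimensional subspaces of $\mathbb R^{d_k}\subseteq\mathbb R^n$. Then $P(k,0)=1$ for $k<an$ and $P(k,0)=0$ otherwise, so $\alpha_{eq}=a$.

With $k$ equalities, the pieces of index below $k$ are almost surely infeasible. All other pieces lie in $\mathbb R^{d_k}$. Hence $P(k,m_2)\le\omega(d_k-k,m_2)$.

With probability $\omega(d_k-k,m_2)$, the matrix $A$ has rank $k$ on $\mathbb R^{d_k}$ and some $x_0\in\mathbb R^{d_k}$ satisfies $Ax_0=0$ and $Bx_0<0$. In that case choose a $(k+1)$-dimensional subspace of $\mathbb R^{d_k}$ that contains $x_0$ and on which $A$ has rank $k$. Every nearby subspace meets $\ker A$ in a line close to $\mathbb Rx_0$, so it also contains a solution. A countable dense family of subspaces therefore captures this event. A large finite subfamily gives $P(k,m_2)\ge\omega(d_k-k,m_2)-1/n$ for all $1\le m_2\le3n$. The claim follows from (8). $\square$

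In particular, the inequality capacity $2\gamma(0)$ is at least $2\alpha_{eq}$, and every ratio in $[2,\infty)$ occurs.

## 3 Random conically constrained programs

The argument of Section 2 rests on reflecting one constraint at a time, and a general cone has no such symmetry. We instead deform the set $\mathcal X$, or its image, until it becomes flat. We work in $\mathbb R^d$ and later take $d=m$ or $d=n$.

### 3.1 Interpolation

Let $W_t$ be a $d\times d$ matrix of independent standard Brownian motions. Let $T_t$ solve the Itô equation

$$
dT_t=T_t\,dW_t,\qquad T_0=I. \tag{9}
$$

The matrix $T_t$ is invertible at all times, as (16) below confirms.

Let $F$ be smooth on $\mathbb R^d\setminus\{0\}$, with $F(cw)=F(w)$ for $c>0$. Fix nonzero vectors $z_1,\dots,z_l$ and parameters $\epsilon\in(0,1)$ and $\beta\ge3$. Set

$$
\rho_a=\frac{\max(-F(w_a),0)}{\epsilon},\qquad Z=1+\sum_{a=1}^l\rho_a^\beta,\qquad\Theta(w_1,\dots,w_l)=\frac1\beta\log Z, \tag{10}
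$$

and $\Psi(T)=\mathbb E_U\Theta(TUz_1,\dots,TUz_l)$. The function $\Psi$ is bounded and $C^2$ on invertible matrices. It is unchanged when $T$ is multiplied by a positive scalar, or on the right by an orthogonal matrix.

Let $Q(R,R')$ be the second derivative of $\Psi$ at $T$ in the directions $TR$ and $TR'$, and let $E_{ij}=e_ie_j^T$. The generator of (9), applied to $\Psi$, is $\frac12\sum_{i,j}Q(E_{ij},E_{ij})$.

For $J=E_{ij}-E_{ji}$, differentiate $\Psi(Te^{sJ})=\Psi(T)$ twice at $s=0$. This gives $Q(J,J)+\Psi'(T)[TJ^2]=0$. Now sum over $i<j$. The matrices $J^2$ add up to $-(d-1)I$, and $\Psi'(T)[T]=0$ by scale invariance. Therefore

$$
\sum_{i,j}Q(E_{ij},E_{ij})=\sum_{i,j}Q(E_{ij},E_{ji}). \tag{11}
$$

Put $w_a=TUz_a$. Let $\Theta_{ab}[v,v']$ be the second derivative of $\Theta$ when $w_a$ moves along $v$ and $w_b$ moves along $v'$. The right side of (11) equals

$$
\mathbb E_U\sum_{a,b}\sum_{i,j}(Uz_a)_j(Uz_b)_i\,\Theta_{ab}[Te_i,Te_j]=\mathbb E_U\sum_{a,b}\Theta_{ab}[w_b,w_a].
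$$

The terms with $a=b$ vanish, because $\Theta$ is scale invariant in each argument. For $a\ne b$, the mixed derivative of $\Theta$ with respect to $F(w_a)$ and $F(w_b)$ is $-\beta(\rho_a\rho_b)^{\beta-1}/(\epsilon Z)^2$. Write $u_a=w_a/\|w_a\|$ and

$$
\chi(u,u')=\langle\nabla F(u),u'\rangle\,\langle\nabla F(u'),u\rangle .
$$

Since $\nabla F$ is homogeneous of degree $-1$, we have $\chi(w_a,w_b)=\chi(u_a,u_b)$. The generator applied to $\Psi$ is thus bounded, and Itô's formula gives

$$
\mathbb E\Psi(T_t)-\Psi(I)=-\frac{\beta}{2\epsilon^2}\int_0^t\mathbb E\sum_{a\ne b}\frac{(\rho_a\rho_b)^{\beta-1}}{Z^2}\,\chi(u_a,u_b)\,ds, \tag{12}
$$

where the integrand is evaluated at $w_a=T_sUz_a$.

For large $\beta$, the sum concentrates on pairs with nearly equal values of $F$. We therefore need a constant $c_F$ such that, for unit vectors $u,u'$,

$$
\chi(u,u')\ge-c_F|F(u)-F(u')|\qquad\text{whenever }F(u),F(u')<0. \tag{13}
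$$

This holds in two cases.

*Convex cones.* Let $F(w)=p(w)/\|w\|$, where $p$ is sublinear (convex and positively homogeneous) and smooth away from $0$. Sublinearity gives $\langle\nabla p(u),u'\rangle\le p(u')$. If $p(u)<0$, then

$$
\langle\nabla F(u),u'\rangle\le p(u')-p(u)\langle u,u'\rangle\le p(u')-p(u).
$$

Both factors of $\chi$ are thus at most $|F(u)-F(u')|$. Both are at least $-\max_{\mathbb S^{d-1}}\|\nabla F\|$. This proves (13).

*Quadrics.* Let $F(w)=w^TMw/\|w\|^2$ with $M$ symmetric. Then

$$
\langle\nabla F(u),u'\rangle=2\big(u^TMu'-F(u)\langle u,u'\rangle\big).
$$

The two factors of $\chi$ differ by at most $2|F(u)-F(u')|$. Hence $\chi\ge-(F(u)-F(u'))^2$, and (13) follows because $F$ is bounded.

**Theorem 3.** *Let $\mathcal O=\{w:p(w)<0\}$, where $p$ is a sublinear function or a quadratic form. For every $\mathcal Z\subseteq\mathbb R^d\setminus\{0\}$ and $t\ge0$,*

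$$
\mathbb P(T_tU\mathcal Z\cap\mathcal O\ne\emptyset)\le\mathbb P(U\mathcal Z\cap\mathcal O\ne\emptyset). \tag{14}
$$

*Proof.* First let $\mathcal Z=\{z_1,\dots,z_l\}$ and let $F$ be one of the two smooth functions above. Consider a pair with $\rho_a\ge\rho_b>0$, and put $r=\rho_b/\rho_a$. By (13), its contribution to the integrand on the right of (12), with the prefactor included, is at most

$$
\frac{c_F}{2\epsilon}\,\beta r^{\beta-1}(1-r)\,\frac{\rho_a^{2\beta-1}}{Z^2}\le\frac{c_F}{2\epsilon}\,\beta r^{\beta-1}(1-r).
$$

The quantity $\beta r^{\beta-1}(1-r)$ is at most $1$, and it tends to $0$ as $\beta\to\infty$ for each $r\in(0,1]$. The law of $r$ does not depend on $\beta$. Also, $\Theta$ converges uniformly to $\log\max(1,\rho_1,\dots,\rho_l)$. Bounded convergence gives

$$
\mathbb E\log\max\Big(1,\max_a\frac{-F(T_tUz_a)}{\epsilon}\Big)\le\mathbb E\log\max\Big(1,\max_a\frac{-F(Uz_a)}{\epsilon}\Big). \tag{15}
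$$

Inequality (15) is preserved under uniform limits of $F$. Any sublinear $p$ is a uniform limit on the sphere of smooth sublinear functions: average $p(Rw)$ over $R\in SO(d)$ against a smooth density concentrated near $I$. So (15) holds for every sublinear $p$.

Divide (15) by $\log(1/\epsilon)$ and let $\epsilon\to0$. This gives (14) for finite $\mathcal Z$. Since $\mathcal O$ is open, a general $\mathcal Z$ can be replaced by a countable dense subset, and monotone convergence finishes the proof. $\square$

### 3.2 Degeneration

We first recall why the singular values $\lambda_1\ge\dots\ge\lambda_d$ of $T_t$ separate [14]. Let $R$ consist of any $k$ rows of $T_t$. Put $\Gamma=RR^T$, $\Pi=R^T\Gamma^{-1}R$ and $S=W+W^T$. Then $d\Gamma=R\,dS\,R^T+d\cdot\Gamma\,dt$. As $\Pi$ is an orthogonal projection of rank $k$, we have $\operatorname{tr}(\Pi\,dS\,\Pi\,dS)=2k(k+1)\,dt$. Hence

$$
d\log\det\Gamma=2\operatorname{tr}(\Pi\,dW)+k(d-k-1)\,dt. \tag{16}
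$$

The martingale term is a Brownian motion of variance $4k$ per unit time. In particular, $\Gamma$ never degenerates. By Cauchy–Binet, the sum of $\det\Gamma$ over all choices of $k$ rows lies between $(\lambda_1\cdots\lambda_k)^2$ and $\binom dk(\lambda_1\cdots\lambda_k)^2$. It follows that almost surely

$$
t^{-1}\log\lambda_k\to\tfrac12(d-2k),\qquad\text{and so}\qquad\lambda_k/\lambda_{k+1}\to\infty. \tag{17}
$$

The law of $T_t$ is invariant under orthogonal conjugation. Thus $T_tU$ is orthogonally invariant on both sides. It has the law of $U_1\Lambda_tU_2$, where $\Lambda_t=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ is independent of $U_1,U_2$.

Let $L_j=\operatorname{span}(e_1,\dots,e_j)$, and let $H_j=\{w\in L_j:w_j\ge0\}$ be a half-subspace. For a compact $\mathcal Z\subseteq\mathbb S^{d-1}$, the capacity $D(\mathcal Z)$ has the law of

$$
D'=\min\{j:U_2\mathcal Z\cap L_j^\perp=\emptyset\}.
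$$

Let $\mathcal Z'\subseteq\mathbb R^d\setminus\{0\}$ be an open neighborhood of $\mathcal Z$, and let $\mathcal O$ be as in Theorem 3.

Suppose that $D'=j\ge1$. Then some $z\in U_2\mathcal Z$ has $z_1=\dots=z_{j-1}=0$ and $z_j\ne0$. Let $s=1$ if such a point exists with $z_j>0$, and let $s=-1$ otherwise. Choose $z$ with $sz_j>0$.

Suppose also that $U_1(sH_j)$ meets $\mathcal O$. Since $\mathcal O$ is open, there is $h\in L_j$ with $sh_j>0$ and $U_1h\in\mathcal O$. Put

$$
z^{(t)}=z+\frac{z_j}{h_j}\sum_{i<j}\frac{\lambda_j}{\lambda_i}h_ie_i .
$$

By (17), $z^{(t)}\to z$, and

$$
\frac{h_j}{\lambda_jz_j}\Lambda_tz^{(t)}=h+\frac{h_j}{z_j}\sum_{i>j}\frac{\lambda_i}{\lambda_j}z_ie_i\longrightarrow h.
$$

The scalar on the left is positive. Therefore $U_1\Lambda_tU_2\mathcal Z'$ meets $\mathcal O$ for all large $t$. Given $U_2$, the set $U_1(sH_j)$ has the law of $UH_j$. Theorem 3 and Fatou's lemma now give

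$$
\mathbb P(U\mathcal Z'\cap\mathcal O\ne\emptyset)\ge\sum_{j=1}^d\mathbb P(D(\mathcal Z)=j)\,\mathbb P(UH_j\cap\mathcal O\ne\emptyset). \tag{18}
$$

**Theorem 4.** *Let $\mathcal Z\subseteq\mathbb S^{d-1}$ be compact. Let $\mathcal C$ be a closed convex cone, or a quadric cone $\{w:w^TMw\le0\}$. Then*

$$
\mathbb P(U\mathcal Z\cap\mathcal C\ne\emptyset)\ge\sum_{j=1}^d\mathbb P(D(\mathcal Z)=j)\,\mathbb P(UH_j\cap\mathcal C\ne\{0\}). \tag{19}
$$

*Proof.* For a quadric cone, put $\mathcal O_\eta=\{w:w^TMw<\eta\|w\|^2\}$. This set contains $\mathcal C\setminus\{0\}$. Subspaces are quadric cones, so they are covered by this case.

For any other convex cone, let $\mathcal N=\mathcal C\cap(-\mathcal C)$. Choose a linear functional $\ell$ that vanishes on $\mathcal N$ and is positive on $\mathcal C\setminus\mathcal N$. Put

$$
\mathcal O_\eta=\{w:\operatorname{dist}(w,\mathcal C)-\eta\ell(w)<0\}.
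$$

The defining function is sublinear, and $\mathcal O_\eta\supseteq\mathcal C\setminus\mathcal N$. If $UH_j$ meets $\mathcal N\setminus\{0\}$, then almost surely $j+\dim\mathcal N>d$ and $UL_{j-1}+\mathcal N=\mathbb R^d$. Subtracting a suitable element of $\mathcal N$ from any point of $\mathcal C\setminus\mathcal N$ then gives a point of $\mathcal C\setminus\mathcal N$ in $UL_{j-1}\subseteq UH_j$.

In both cases, therefore,

$$
\mathbb P(UH_j\cap\mathcal O_\eta\ne\emptyset)\ge\mathbb P(UH_j\cap\mathcal C\ne\{0\}).
$$

Apply (18) to $\mathcal O_\eta$ and the open $\eta$-neighborhood $\mathcal Z'$ of $\mathcal Z$. If $U\mathcal Z$ misses $\mathcal C$, then by compactness $U\mathcal Z'$ misses $\mathcal O_\eta$ for small $\eta$. Letting $\eta\to0$ proves (19). $\square$

Some assumption on $\mathcal C$ is necessary. In $\mathbb R^3$, let $q(w)=w_1^3+w_2^3+w_3^3$ and $\mathcal Z=\{q=0\}\cap\mathbb S^2$. Let $\mathcal C=\{w:|q(w)|\ge\eta\|w\|^3\}$. Since $q$ is odd, $\mathcal Z$ meets every plane through the origin. Since $q$ vanishes identically on no such plane, $\mathcal C\setminus\{0\}$ also meets all of them when $\eta$ is small. The right side of (19) is then $1$, but $U\mathcal Z$ misses $\mathcal C$ for $U$ near $I$.

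### 3.3 The exchange principle

We use the following facts about conic intrinsic volumes [6, 16]. The numbers $v_0(\mathcal Y),\dots,v_m(\mathcal Y)$ form a probability distribution. Its mean is $\delta(\mathcal Y)=\mathbb E\|\Pi_{\mathcal Y}g\|^2$, where $g$ is standard normal and $\Pi_{\mathcal Y}$ is the metric projection. Its variance is at most $2\delta(\mathcal Y)$ [16, Theorem 4.5]. If $\mathcal Y$ is not a subspace, the Crofton formula [6, (5.10)] states that, for $0\le j\le m$,

$$
\mathbb P(UL_j\cap\mathcal Y^\circ\ne\{0\})=2\sum_{i\ge0}v_{j-1-2i}(\mathcal Y), \tag{20}
$$

with $v_k=0$ for $k<0$.

**Theorem 5.** *For every compact $\mathcal X\subset\mathbb R^n$, lower semicontinuous $f$, closed convex cone $\mathcal Y\subseteq\mathbb R^m$ and $c\in\mathbb R$,*

$$
\mathbb P(\xi(\mathcal Y)\le c)\ge\sum_{k=0}^mv_k(\mathcal Y)\,\mathbb P(\xi(k,0)\le c). \tag{21}
$$

*Proof.* If $\mathcal Y$ is a subspace, equality holds by rotation invariance. Assume that it is not.

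The two closed halves of $L_j$ cover $L_j$ and intersect in $L_{j-1}$, and their random rotations have the same law. With (20), this gives

$$
\begin{aligned}
\mathbb P(UH_j\cap\mathcal Y^\circ\ne\{0\})&\ge\tfrac12\mathbb P(UL_j\cap\mathcal Y^\circ\ne\{0\})+\tfrac12\mathbb P(UL_{j-1}\cap\mathcal Y^\circ\ne\{0\})\\
&=\sum_{k<j}v_k(\mathcal Y).
\end{aligned}\tag{22}
$$

We claim that for each fixed $G$,

$$
\mathbb P_U(UG\mathcal X_c\cap\mathcal Y^\circ\ne\emptyset)\ge\sum_{k=0}^mv_k(\mathcal Y)\,\mathbb P_U(UG\mathcal X_c\cap L_k^\perp\ne\emptyset). \tag{23}
$$

If $0\in G\mathcal X_c$, both sides equal $1$. Otherwise, let $\mathcal Z$ be the radial projection of $G\mathcal X_c$ to the sphere. By (19) and (22), the left side is at least $\sum_kv_k(\mathcal Y)\,\mathbb P(D(\mathcal Z)>k)$, which is the right side.

Now average (23) over $G$. The matrix $UG$ is standard normal, and $UGx\in L_k^\perp$ says that its first $k$ rows annihilate $x$. This gives (21). $\square$

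The weights in (21) are sharp. When $\mathbb R_+\mathcal X_c$ is a convex cone other than a subspace, (23) holds with equality by the conic kinematic formula [6].

## 4 Practical utilization

In this section $\mathcal X=\mathcal X_n\subseteq\mathbb S^{n-1}$ is nonempty and compact, and $D=D(\mathcal X)$. Let $w(\mathcal X)=\mathbb E\max_{x\in\mathcal X}g^Tx$. In asymptotic statements we assume that $w(\mathcal X_n)^2/n\to\alpha_w$. The number $\alpha_w$ is the threshold predicted by non-lifted RDT. Statements about an objective follow by passing to its sublevel sets.

### 4.1 Strong random duality

**Corollary 1.** *Consider the feasibility of $Gx\in\mathcal Y_n^\circ$ over $\mathcal X_n$, where $\delta(\mathcal Y_n)/n\to\alpha$.*

1. *If $\alpha<\alpha_{eq}$, it is feasible with probability tending to one.*
2. *If $\alpha>\alpha_w$, it is infeasible with probability tending to one.*
3. *If $\alpha_{eq}<\alpha<\alpha_w$, the conclusion of item 1 holds for some such cones and fails for others.*

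*Thus the statistical dimension alone determines the threshold if and only if $\alpha_{eq}=\alpha_w$. In that case the non-lifted prediction is exact for all convex cones.*

*Proof.* Write $\delta=\delta(\mathcal Y_n)$. By (21) and Chebyshev's inequality, the feasibility probability is at least $\mathbb P(D>\delta+t)-2\delta/t^2$ for every $t>0$. Taking $t$ to be a small multiple of $n$ proves item 1.

Item 2 is Gordon's theorem [7]. In the form given in [17], it bounds the feasibility probability by

$$
2\,\mathbb P\Big(\max_{y\in\mathcal Y_n,\|y\|=1}h^Ty\le\max_{x\in\mathcal X_n}g^Tx\Big),
$$

with $g,h$ independent standard normal vectors. The two maxima concentrate at $\sqrt\delta$ and $w(\mathcal X_n)$.

For item 3, subspaces give failure by the definition of $\alpha_{eq}$. For success, choose an integer $r>\alpha$ with $\alpha/(1-\alpha/r)<\alpha_w$. Put $m=rn$ and $\sin^2\theta=\alpha/r$, and let

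$$
\mathcal Y_n^\circ=\{(z_0,z')\in\mathbb R\times\mathbb R^{m-1}:z_0\ge\|z'\|\tan\theta\}.
$$

Then $\mathcal Y_n$ is a circular cone of half-angle $\theta$, so $\delta=m\sin^2\theta+O(1)=\alpha n+O(1)$ [6]. Choose $x$ to maximize the first coordinate of $Gx$. This choice is independent of the other rows. In probability, $z_0^2/n\to\alpha_w$ and $\|z'\|^2\tan^2\theta/n\to\alpha/(1-\alpha/r)$. So $x$ is feasible with probability tending to one. $\square$

For example, the cone of positive semidefinite $q\times q$ matrices has $\delta=q(q+1)/4$. Asymptotically, a Gaussian linear matrix inequality therefore costs at most that many equalities over any set.

### 4.2 Non-homogeneous constraints and perceptrons

**Corollary 2.** *Let $b\le0$ be deterministic, and let $B_j$ consist of the first $j$ columns of $B$. Then*

$$
\mathbb P(\exists x\in\mathcal X:Bx\le b)\ge\mathbb P(\exists x\in\mathbb R^{D-1}:\|x\|=1,\ B_{D-1}x\le b).
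$$

*In particular, for $\kappa\ge0$, the perceptron with weights in $\mathcal X_n$ and margin $\kappa$ has capacity at least $\alpha_{eq}/\mathbb E(g+\kappa)_+^2$, where $g$ is a standard normal scalar.*

*Proof.* The cone $\mathcal C=\{x:Bx\le\|x\|b\}$ is convex because $b\le0$, and its law is rotation invariant. Apply Theorem 4 conditionally on $B$, and use $L_{j-1}\subseteq H_j$. For the second claim, take $b=-\kappa\mathbf 1$. The spherical perceptron with $\kappa\ge0$ has capacity $1/\mathbb E(g+\kappa)_+^2$ [18, 19]. $\square$

### 4.3 Hopfield forms

**Corollary 3.** *Let $G_j$ consist of the first $j$ columns of $G$. Then*

$$
\min_{x\in\mathcal X}\|Gx\|\preceq\min_{x\in\mathbb S^{D-1}}\|G_Dx\|,\qquad\max_{x\in\mathbb S^{D-1}}\|G_Dx\|\preceq\max_{x\in\mathcal X}\|Gx\|.
$$

*If $m/n\to\alpha>0$, then up to errors that vanish in probability,*

$$
(\sqrt\alpha-\sqrt{\alpha_w})_+\le\min_{x\in\mathcal X}\frac{\|Gx\|}{\sqrt n}\le(\sqrt\alpha-\sqrt{\alpha_{eq}})_+,
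$$

$$
\sqrt\alpha+\sqrt{\alpha_{eq}}\le\max_{x\in\mathcal X}\frac{\|Gx\|}{\sqrt n}\le\sqrt\alpha+\sqrt{\alpha_w}.
$$

*Proof.* Apply Theorem 4 conditionally on $G$, with $M=\pm(G^TG-s^2I)$ for each $s\ge0$. These cones are symmetric, so they meet $H_j\setminus\{0\}$ exactly when they meet $L_j\setminus\{0\}$. This proves the two stochastic orders. The bounds involving $\alpha_{eq}$ then follow from the limits $(\sqrt\alpha\pm\sqrt a)_+$ of the extreme singular values of $G_{\lfloor an\rfloor}/\sqrt n$ [20]. The bounds involving $\alpha_w$ are Gordon's [7]. $\square$

### 4.4 Escape through a mesh

Compressed sensing thresholds require upper bounds on $P(k,0)$. Read in reverse, Theorem 4 supplies one for each choice of $\mathcal C$. Let $\sigma$ be the uniform probability measure on $\mathbb S^{n-1}$, and let a subscript $\theta$ denote the closed angular $\theta$-neighborhood.

**Corollary 4.** *For $0\le k<n$ and $0<\theta\le\pi/2$,*

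$$
P(k,0)\le\frac{\sigma\big((\mathcal X\cup-\mathcal X)_\theta\big)}{\sigma\big((\mathbb S^k)_\theta\big)},
$$

*with equality when $\mathcal X$ is a great subsphere $\mathbb S^k$.*

*Proof.* Take $\mathcal C=\{w:\|w\|^2\cos^2\theta\le w_1^2\}$ in (19). The left side is the numerator above. For every $j>k$, the probability $\mathbb P(UH_j\cap\mathcal C\ne\{0\})$ is at least the denominator. $\square$

When $P(k,0)=1$, this is a waist-type inequality; compare [21].

## 5 Summary of the exchange formalism

The results are applied in four steps.

1. Replace the objective by its sublevel sets.
2. Bound their equality capacity $D$ from below.
3. Replace each set by a half-subspace of dimension $D$, and solve the resulting problem.
4. Compare with the non-lifted dual.

For sets on the sphere, the bounds in Corollaries 1–3 are the non-lifted formulas with $\alpha_w$ replaced by $\alpha_{eq}$. The true value lies between the two versions, and so does any exact lifted dual. The gap $\alpha_w-\alpha_{eq}$ therefore limits what lifting can gain in all of these problems at once.

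## 6 Conclusion

Over any compact set, a random inequality costs at most half of a random equality. Together with the dimension bound, this describes all attainable phase diagrams. More generally, a convex cone of multipliers costs at most its intrinsic-volume number of equalities, in every dimension and at every probability level. Equalities are thus the hardest test of strong random duality among convex conic constraints.

The method does not cover perceptrons with negative margin, whose feasible cones are neither convex nor quadric. The example after Theorem 4 shows that the exact comparison does not hold for arbitrary cones.

## References

[1] M. Stojnic. Fully lifted random duality theory. arXiv:2312.00070, 2023.

[2] J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.

[3] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14, 1965.

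[4] M. Stojnic. Regularly random duality. arXiv:1303.7295, 2013.

[5] M. Stojnic. Meshes that trap random subspaces. arXiv:1304.0003, 2013.

[6] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3, 2014.

[7] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.

[8] M. Stojnic. Lifting $\ell_1$-optimization strong and sectional thresholds. arXiv:1306.3770, 2013.

[9] H.-B. Chen, V. Issa, J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636, 2026.

[10] F. Camilli, P. Contucci, E. Mingione. The solution of the Hopfield model with Gaussian patterns. arXiv:2610.32618, 2026.

[11] G. S. Chirikjian. Principal kinematic inequalities. *Advances in Robot Kinematics*, 2018.

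[12] B. Bollobás, A. J. Radcliffe. Defect Sauer results. *J. Combin. Theory Ser. A* 72, 1995.

[13] H. Furstenberg. A Poisson formula for semi-simple Lie groups. *Ann. of Math.* 77, 1963.

[14] C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.* 103, 1986.

[15] B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.* 28, 2018.

[16] M. B. McCoy, J. A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* 51, 2014.

[17] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

[18] M. Shcherbina, B. Tirozzi. Rigorous solution of the Gardner problem. *Comm. Math. Phys.* 234, 2003.

[19] M. Stojnic. Another look at the Gardner problem. arXiv:1306.3979, 2013.

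[20] Z. D. Bai, Y. Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21, 1993.

[21] A. Akopyan, R. Karasev. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350, 2018.
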